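\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large{\bf Sharp Thresholds for Best Approximate Solutions of Strongly Monotone Games without Compactness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Sultana and Valecha obtained best approximate solutions for generalized Nash games whose non-self constraint maps have relatively compact ranges. We determine how far compactness can be dropped for strongly monotone games on Hilbert spaces, where classical equilibria do not need it. For $N\geq2$ players with fixed bounded closed convex feasible sets, a bound $\kappa$ on the condition number guarantees a best approximate solution if and only if $\kappa\leq\sqrt{N/(N-1)}$. For every $N$ we also find the exact thresholds for common payoffs, for quadratic payoffs, and for common quadratic payoffs. Above each threshold we construct a game on $\ell_2$ with smooth payoffs which cannot be solved even approximately. Strictly below it, existence extends to variable constraint maps which are continuous and have relatively compact range with respect to the Hausdorff metric.

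\section{Introduction}\label{s1}

The existence theorems of Nash \cite{nash} and Debreu \cite{debreu} rest on compactness. In infinite dimensional spaces norm compactness is a severe requirement, since it excludes even balls. Its usual substitute is monotonicity of the players' gradients, a condition studied for games by Rosen \cite{rosen}. By the theorem of Browder \cite{browder} and Hartman and Stampacchia \cite{hartman}, a smooth monotone game on Hilbert spaces has a Nash equilibrium on every product of non-empty bounded closed convex sets.

Aussel, Sultana and Vetrivel \cite{asv} considered generalized Nash equilibrium problems (GNEP) in which the feasible set $F_i(x_{-i})$ of player $i$ may leave the strategy set $X_i$. They introduced \textit{projected solutions}, which were studied further in \cite{bueno,calderon}. Sultana and Valecha \cite{sv} proposed another concept, the \textit{best approximate solution}. Here each player selects a best feasible response $y_i$ to the strategies $x_{-i}$ of the rivals, and $x_i$ has to be a point of $X_i$ nearest to $y_i$. In Banach spaces their main theorem gives the following result.

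\begin{theorem}\cite[Corollary 4.3]{sv}\label{tsv}
For each player $i$, let $X_i$ be a non-empty closed convex subset of a uniformly convex Banach space $Y_i$. A best approximate solution exists provided that, for each $i$,
\begin{itemize}
\item[(a)] the payoff $u_i$ is upper semi-continuous, quasi-concave in $y_i$, and feasible path transfer lower semi-continuous in $x_{-i}$ with respect to $F_i$;
\item[(b)] $F_i:X_{-i}\to2^{Y_i}$ is upper semi-continuous with non-empty closed convex values;
\item[(c)] $\overline{F_i(X_{-i})}$ is compact.
\end{itemize}
\end{theorem}

The continuity requirements in (a) and (b) hold whenever $u_i$ is continuous and $F_i$ is constant. We ask whether monotonicity allows one to replace (c) by boundedness. It turns out that this depends on the condition number of the game and on the number of players. We treat four classes of payoffs, and attach to each a number $\kappa^*$:
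\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{llccc}
\hline
Class & Payoffs & $\kappa^*$ & $N=2$ & $N\to\infty$\\
\hline
(G) & general & $\sqrt{N/(N-1)}$ & $\sqrt2$ & $1$\\
(C) & common & $\dfrac{\sqrt N+1}{\sqrt N-1}$ & $3+2\sqrt2$ & $1$\\
(Q) & quadratic & $\lambda_N$ & $\sqrt5$ & $2.040\ldots$\\
(CQ) & common quadratic & $\dfrac{\sqrt{2N}+\sqrt{N+1}}{\sqrt{2N}-\sqrt{N+1}}$ & $7+4\sqrt3$ & $3+2\sqrt2$\\[2mm]
\hline
\end{tabular}
\end{center}
Here $\lambda_N$ is the unique $\kappa\geq1$ at which the strictly increasing function
\begin{equation}\label{Lam}
\Lambda_N(\kappa)=\max_{0\leq b\leq1}\Big\{\sqrt{\kappa^2-1}\;b\sqrt{1-b^2}+\frac{(N-2)(\kappa-1)}{2(N-1)}\,b(1-b)\Big\}
\end{equation}
equals $1$. The terms in our main result are defined in Section \ref{s2}.

\begin{theorem}\label{main}
Fix $N\geq2$, one of the four classes, and $\kappa\geq1$. The following statements are equivalent.
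\begin{itemize}
\item[(i)] Every $N$-player game on Hilbert spaces with $\kappa$-conditioned payoffs of this class, non-empty closed convex strategy sets, and fixed non-empty bounded closed convex feasible sets has a best approximate solution.
\item[(ii)] $\kappa\leq\kappa^*$.
\end{itemize}
If $\kappa>\kappa^*$, then (i) fails for a game with $Y_i=\ell_2$, bounded strategy sets and $C^\infty$ payoffs, whose projected best response map $\Gamma$ satisfies $\inf_{x\in X}\|\Gamma(x)-x\|>0$. In the classes {\rm(G)} and {\rm(Q)} this game can be taken zero-sum.
\end{theorem}

The closest earlier results known to us concern projected solutions. Bianchi, Miglierina and Ramazannejad \cite{bianchi} avoid norm compactness by assuming asymptotic regularity of an iteration, or a contraction condition. Aussel, Jauny, Sultana and Valecha \cite{ajsv}, following Nesterov and Scrimali \cite{ns}, solve finite dimensional strongly monotone problems when $\alpha\kappa<1$, where $\alpha$ measures how fast the feasible sets move. That sufficient condition places no restriction on $\kappa$ when the sets are fixed. The thresholds above have a different source: the players respond to projected strategies. They appear already for fixed sets, and we are not aware of earlier results of this kind.

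Section \ref{s2} fixes the solution concept and gives an example, and Section \ref{s3} collects the tools. In Section \ref{s41} we prove existence up to the thresholds, allowing variable constraint maps when $\kappa<\kappa^*$. In Section \ref{s42} we show that above the thresholds the games can reproduce the fixed point problem of any Lipschitz self-map of a bounded closed convex set. This yields the counterexamples, and also consequences for finite dimensional games and for infinitely many players.

\section{Concept of Solution and Condition Number}\label{s2}

Let $I=\{1,\dots,N\}$ with $N\geq2$. Let $Y_i$ be non-zero real Hilbert spaces and let $Y=\prod_{i\in I}Y_i$ be their Hilbert sum. Player $i$ has a non-empty closed convex strategy set $X_i\subseteq Y_i$, a constraint map $F_i:X_{-i}\to2^{Y_i}$ with non-empty bounded closed convex values, and a payoff $u_i:Y\to\R$. We write $X=\prod_iX_i$ and $X_{-i}=\prod_{j\neq i}X_j$. The nearest point map onto $X_i$ is $Pr_i$, and $Pr(y)=(Pr_i(y_i))_{i\in I}$.

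\begin{definition}\cite[Definition 2.1]{sv}\label{dsol}
A point $x\in X$ is a \textit{best approximate solution} if there is $y\in Y$ such that, for every $i\in I$,
\begin{itemize}
\item[(a)] $x_i=Pr_i(y_i)$;
\item[(b)] $y_i\in F_i(x_{-i})$ and $u_i(x_{-i},y_i)\geq u_i(x_{-i},z_i)$ for all $z_i\in F_i(x_{-i})$.
\end{itemize}
\end{definition}

The membership $y_i\in F_i(x_{-i})$ is not displayed in \cite{sv}. It belongs to the maximization problem considered there, and the proof of Theorem \ref{tsv} provides it.

\begin{definition}
Suppose each $u_i$ is continuous, and Fr\'echet differentiable in $y_i$. Put $G_i=-\nabla_{y_i}u_i$ and $G=(G_i)_{i\in I}$. The payoffs are \textit{$\kappa$-conditioned} if for some $\mu>0$ and all $y,z\in Y$,
\begin{equation}\label{cond}
\ip{G(y)-G(z)}{y-z}\geq\mu\|y-z\|^2,\qquad\|G(y)-G(z)\|\leq\kappa\mu\|y-z\|.
\end{equation}
The least such $\kappa$ is the \textit{condition number}. Class (G) imposes nothing further. Class (C) requires $u_1=\dots=u_N$. Class (Q) requires each $u_i$ to be a continuous polynomial of degree at most two, and class (CQ) requires both properties.
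\end{definition}

Under (\ref{cond}), $u_i$ is strongly concave in $y_i$. So player $i$ has a unique best response $M_i(x_{-i})$. It is the only point $y_i\in F_i(x_{-i})$ with
\begin{equation}\label{foc}
\ip{G_i(x_{-i},y_i)}{z_i-y_i}\geq0\quad\text{for all }z_i\in F_i(x_{-i}).
\end{equation}
The best approximate solutions are the fixed points of the \textit{projected best response map} $\Gamma:X\to X$, $\Gamma_i(x)=Pr_i(M_i(x_{-i}))$. When the maps $F_i$ are constant we speak of \textit{fixed} feasible sets and put $F=\prod_iF_i$.

\begin{example}\label{ex}
Let $Y_1=Y_2=\ell_2$, $s\geq0$ and
$$u_1(y)=-u_2(y)=-\tfrac12\|y_1\|^2+s\ip{y_1}{y_2}+\tfrac12\|y_2\|^2.$$
Then $G(y)=(y_1-sy_2,\,y_2+sy_1)$, and the condition number is $\sqrt{1+s^2}$. For fixed feasible sets with nearest point maps $P_{F_i}$, the best approximate solutions are given by
$$x_1=Pr_1\big(P_{F_1}(sx_2)\big),\qquad x_2=Pr_2\big(P_{F_2}(-sx_1)\big).$$
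We shall see in Remark \ref{rlast} that this system is solvable for all choices of the four sets exactly when $s\leq2$.
\end{example}

\begin{remark}
A projected solution \cite{asv} uses $u_i(y_{-i},\cdot)$ in place of $u_i(x_{-i},\cdot)$ in Definition \ref{dsol}. For fixed feasible sets it is the projection of a Nash equilibrium on $F$, so it exists for every $\kappa$. Theorem \ref{main} therefore separates the two concepts. Payoffs evaluated at $(x_{-i},y_i)$ also occur in the equilibrium pairs of Srinivasan and Veeramani \cite{srini}.
\end{remark}

\section{Preliminaries}\label{s3}

\subsection{Notations and Linear Operators}

Throughout we put
$$s=\sqrt{\kappa^2-1},\qquad m=\frac{\kappa+1}2,\qquad r=\frac{\kappa-1}2,\qquad\theta=1-\frac1N.$$
For points $p_1,\dots,p_N$ of one vector space, $\bar p$ is their mean and $\bar p_{-i}$ is the mean of the $p_j$ with $j\neq i$.

If $K$ is a Hilbert space, $v\in\R^d$ and $k\in K$, we write $v\otimes k=(v_1k,\dots,v_dk)\in K^d$. Thus $\ip{v\otimes k}{v'\otimes k'}=\ip v{v'}\ip k{k'}$. A $d\times d$ matrix $S$ acts on $K^d$ by $S(v\otimes k)=Sv\otimes k$. This action is an orthogonal sum of copies of $S$.

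A linear operator $A$ on a Hilbert space is \textit{admissible} if $\|A\|\leq\kappa$ and $\ip{Av}v\geq\|v\|^2$ for all $v$. If $A$ is admissible and $V$ is a linear isometry into its domain, then $V^*AV$ is admissible. A self-adjoint $A$ is admissible exactly when $\|A-m\Id\|\leq r$.

\begin{lemma}\label{plane}
Let $J$ be the rotation of a Euclidean plane by $\pi/2$. Every linear operator on the plane has the form $S=a\Id+\rho R+\sigma J$, where $\rho\geq0$ and $R$ is a reflection in a line. Put
$$\rho_\kappa(\sigma)=\frac{s^2-\sigma^2}{2(\kappa+1)}.$$
If $S$ is admissible, then $a\geq1+\rho$, $|\sigma|\leq s$ and $\rho\leq\rho_\kappa(\sigma)$. Conversely, $S$ is admissible if $|\sigma|\leq s$, $\rho=\rho_\kappa(\sigma)$ and $a=1+\rho$.
\end{lemma}

\begin{proof}
In complex notation $Sz=(a+\mathrm i\sigma)z+\rho e^{\mathrm i\varphi}\bar z$. Hence $\min_{|z|=1}\ip{Sz}z=a-\rho$ and $\|S\|=\sqrt{a^2+\sigma^2}+\rho$. Both assertions follow from the identity $(\kappa-\rho)^2-(1+\rho)^2=s^2-2(\kappa+1)\rho$.
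\end{proof}

\subsection{Results related to Monotone Operators and Fixed Points}

The nearest point maps are firmly nonexpansive \cite{bc}. That is,
\begin{equation}\label{firm}
\ip{\xi_i}{\eta_i-\xi_i}\geq0\quad\text{for }\eta_i=y_i-y_i',\quad\xi_i=Pr_i(y_i)-Pr_i(y_i').
\end{equation}
We also use Schauder's theorem and the next three known results.

\begin{theorem}\cite{browder,hartman}\label{tvi}
Let $\Phi:Y\to Y$ be continuous and monotone, and let $Q\subseteq Y$ be non-empty, bounded, closed and convex. Then the set of $y\in Q$ with $\ip{\Phi(y)}{z-y}\geq0$ for all $z\in Q$ is non-empty and convex. It is a single point if $\Phi$ is strongly monotone.
\end{theorem}

\begin{lemma}\cite[Theorem 2.1.12]{nesterov}\label{grad}
If $G$ is the gradient of a function and satisfies (\ref{cond}) with $\mu=1$, then $G-m\Id$ is Lipschitz with constant $r$.
\end{lemma}

The cited inequality reads $\|g\|^2+\kappa\|y-z\|^2\leq(\kappa+1)\ip g{y-z}$ for $g=G(y)-G(z)$, and the lemma follows by completing the square. It passes from $\R^n$ to Hilbert spaces by restricting the function to the span of $y,z,G(y),G(z)$.

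\begin{theorem}\cite{bs}\label{tbs}
The closed unit ball $C$ of an infinite dimensional normed space admits a Lipschitz map $f:C\to C$ with $\inf_{h\in C}\|f(h)-h\|>0$.
\end{theorem}

\section{Main results}\label{s4}

\subsection{Existence of Best Approximate Solutions up to the Thresholds}\label{s41}

Define the Lipschitz map $\Phi:Y\to Y$ by
$$\Phi_i(y)=G_i\big(Pr(y)_{-i},\,y_i\big).$$
By (\ref{foc}), $x$ is a best approximate solution exactly when $x=Pr(y)$ for a solution $y$ of the variational inequality for $\Phi$ on $\prod_iF_i(x_{-i})$. The projections may destroy the monotonicity of $G$. The following lemma shows that they cannot do so when $\kappa\leq\kappa^*$.

\begin{lemma}\label{key}
Let the payoffs be $\kappa$-conditioned. Then
$$\ip{\Phi(y)-\Phi(y')}{y-y'}\geq\mu\gamma\|y-y'\|^2\quad\text{for all }y,y'\in Y,$$
where, in the classes {\rm(G), (C), (Q), (CQ)} respectively, $\gamma$ equals
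$$1-s\sqrt{N-1},\qquad m-r\sqrt N,\qquad1-\Lambda_N(\kappa),\qquad m-r\sqrt{\frac{2N}{N+1}}.$$
In each class $\gamma$ has the same sign as $\kappa^*-\kappa$.
\end{lemma}

\begin{proof}
The last assertion follows from the definition of $\kappa^*$. We may assume $\mu=1$ and $y\neq y'$. Put $\eta=y-y'$, $\xi=Pr(y)-Pr(y')$ and $\Delta=\ip{\Phi(y)-\Phi(y')}\eta$. By (\ref{firm}), $\ip\xi{\eta-\xi}\geq0$, so $\|\xi\|\leq\|\eta\|$. Let
$$z^i=(\xi_{-i},\eta_i),\qquad g^i=G\big(Pr(y)_{-i},y_i\big)-G\big(Pr(y')_{-i},y_i'\big).$$
The two arguments of $G$ differ by $z^i$, and $\Delta=\sum_i\ip{g^i}{(0,\eta_i)}$.

\medskip\noindent\textit{Class} (G).
If $z^i\neq0$, then (\ref{cond}) gives $g^i=az^i+v$ with $a\geq1$, $v\perp z^i$ and $\|v\|\leq s\|z^i\|$. The component of $(0,\eta_i)$ orthogonal to $z^i$ has norm $\|\eta_i\|\|\xi_{-i}\|/\|z^i\|$. Therefore
$$\ip{g^i}{(0,\eta_i)}\geq\|\eta_i\|^2-s\|\eta_i\|\|\xi_{-i}\|,$$
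which also holds if $z^i=0$. Since $\sum_i\|\xi_{-i}\|^2=(N-1)\|\xi\|^2$, the Cauchy--Schwarz inequality yields $\Delta\geq(1-s\sqrt{N-1})\|\eta\|^2$.

\medskip\noindent\textit{Class} (C).
Here $G$ is a gradient, and Lemma \ref{grad} gives
$$\ip{g^i}{(0,\eta_i)}\geq m\|\eta_i\|^2-r\|z^i\|\|\eta_i\|.$$
Since $\sum_i\|z^i\|^2\leq N\|\eta\|^2$, we obtain $\Delta\geq(m-r\sqrt N)\|\eta\|^2$.

\medskip\noindent\textit{A formula for quadratic payoffs.}
The linear part $A=(A_{ij})$ of $G$ is admissible, and its block diagonal part $A^{\rm d}$ is self-adjoint. Let $A'$ have the diagonal blocks $A_{ii}$ and the off-diagonal blocks $-A_{ij}/(N-1)$. Then
\begin{equation}\label{diag}
A^{\rm d}=\tfrac1NA+\theta A'.
\end{equation}
The usual dilation argument for Schur products shows that $A'$ is admissible. Indeed, take unit vectors $v_1,\dots,v_N\in\R^{N-1}$ with $\ip{v_i}{v_j}=-1/(N-1)$ for $i\neq j$. The map $Vy=\sum_iv_i\otimes(0,y_i)$ is an isometry of $Y$ into $Y^{N-1}$, and $A'=V^*(A\oplus\dots\oplus A)V$.

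Put $\nu=\eta-\xi$ and $w=\eta-\theta\nu$. By (\ref{diag}),
\begin{equation}\label{Delta}
\Delta=\ip{A\xi+A^{\rm d}\nu}\eta=\ip{Aw}\eta+\theta\ip{A'\nu}\eta.
\end{equation}
We estimate this expression for arbitrary $\xi,\eta$ with $\ip\xi{\eta-\xi}\geq0$. By homogeneity let $\|\eta\|=1$. With $b=\|\nu\|$ and $t=\ip\nu\eta$, the condition $\ip\xi\nu\geq0$ gives
\begin{equation}\label{bt}
b^2\leq t\leq b\leq1.
\end{equation}

\noindent\textit{Class} (CQ).
Both $A$ and $A'$ are self-adjoint, so $\Delta\geq m-r(\|w\|+\theta b)$. By (\ref{bt}),
$$\|w\|^2=1-2\theta t+\theta^2b^2\leq1-\theta(2-\theta)b^2.$$
The Cauchy--Schwarz inequality now gives the required bound
\begin{equation}\label{cs}
\|w\|+\theta b\leq\Big(1+\frac\theta{2-\theta}\Big)^{1/2}\big(\|w\|^2+\theta(2-\theta)b^2\big)^{1/2}\leq\sqrt{\frac{2N}{N+1}}.
\end{equation}
For later use, note that equality holds throughout (\ref{cs}) if $t=b^2=N/(2N+2)$.

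\medskip\noindent\textit{Class} (Q).
Compress $A$ and $A'$ to a plane containing $\eta$ and $\nu$. This does not change (\ref{Delta}), and gives admissible operators
$$S=a\Id+\rho R+\sigma J,\qquad S'=a'\Id+\rho'R'+\sigma'J.$$
By (\ref{diag}), $\frac1NS+\theta S'$ is symmetric, so $\sigma'=-\sigma/(N-1)$. Put
$$\omega=|\ip{J\nu}\eta|=\sqrt{b^2-t^2},\qquad\alpha=\|w\|-\ip w\eta,\qquad\beta=\theta(b-t).$$
The vectors $w$ and $\theta\nu$ have non-negative components along $\eta$, and their components orthogonal to $\eta$ have length $\theta\omega$. Hence $\alpha,\beta\in[0,\theta\omega]$. Using $a\geq1+\rho$ and $a'\geq1+\rho'$, we find
\begin{align*}
\ip{Sw}\eta&\geq\ip w\eta-\rho\alpha-\theta\sigma\ip{J\nu}\eta,\\
\theta\ip{S'\nu}\eta&\geq\theta t-\rho'\beta-\tfrac1N\sigma\ip{J\nu}\eta.
\end{align*}
Adding these inequalities and applying Lemma \ref{plane}, we get $\Delta\geq1-E(|\sigma|)$, where
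$$E(\tau)=\tau\omega+\rho_\kappa(\tau)\,\alpha+\rho_\kappa\Big(\frac\tau{N-1}\Big)\beta,\qquad0\leq\tau\leq s.$$
Since $s<\kappa+1$ and $\theta\big(1+(N-1)^{-2}\big)\leq1$,
$$E'(\tau)=\omega-\frac\tau{\kappa+1}\Big(\alpha+\frac\beta{(N-1)^2}\Big)\geq0.$$
Consequently, because $t\geq b^2$,
\begin{equation}\label{Es}
1-\Delta\leq E(s)=s\sqrt{b^2-t^2}+\frac{(N-2)(\kappa-1)}{2(N-1)}(b-t)\leq\Lambda_N(\kappa).
\end{equation}
This completes the proof.
\end{proof}

Let $\mathcal B(Y_i)$ be the space of non-empty bounded closed convex subsets of $Y_i$ with the Hausdorff metric.

\begin{theorem}\label{exist}
Suppose the payoffs are $\kappa$-conditioned and belong to one of the four classes.
\begin{itemize}
\item[(a)] If $\kappa\leq\kappa^*$ and the feasible sets are fixed, then the set of best approximate solutions is non-empty and convex. It is a single point if $\kappa<\kappa^*$.
\item[(b)] If $\kappa<\kappa^*$ and each map $F_i:X_{-i}\to\mathcal B(Y_i)$ is continuous with relatively compact range in $\mathcal B(Y_i)$, then a best approximate solution exists.
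\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{key} and Theorem \ref{tvi}, the variational inequality for $\Phi$ on $F$ has a non-empty convex solution set $\Sigma$, which is a single point if $\kappa<\kappa^*$. The set of best approximate solutions is $Pr(\Sigma)$.

It remains to show that $Pr(\Sigma)$ is convex. Let $\mu=1$. We claim that for some $c>0$ the continuous operator
$$\Psi(x,y)=\Big(c(x-y),\ \big(G_i(x_{-i},y_i)\big)_{i\in I}\Big)$$
is monotone on $Y\times Y$. The solutions of its variational inequality on $X\times F$ are exactly the pairs in Definition \ref{dsol}. They lie in a bounded set, so Theorem \ref{tvi}, applied on the intersection with a large ball, shows that they form a convex set. Thus the claim is enough.

We may assume $\kappa=\kappa^*$. For increments $(\xi,\eta)$ of $(x,y)$, let $\Delta$ be the pairing of $\eta$ with the increment of the second component of $\Psi$. We need $\Delta\geq c\ip\xi{\eta-\xi}$. Note that $\ip\xi{\eta-\xi}\leq\|\xi\|(\|\eta\|-\|\xi\|)$. In class (G), the estimate in Lemma \ref{key} reads
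$$\Delta\geq\|\eta\|(\|\eta\|-\|\xi\|)\geq\|\xi\|(\|\eta\|-\|\xi\|),$$
so $c=1$ works. In class (C) we have $r=m/\sqrt N$, and the estimate reads
$$\Delta\geq m\|\eta\|^2-m\|\eta\|\Big(\tfrac1N\|\eta\|^2+\theta\|\xi\|^2\Big)^{1/2}\geq\frac{m\theta}2\big(\|\eta\|^2-\|\xi\|^2\big),$$
so $c=m\theta$ works.

In the quadratic classes, $\Delta$ and $\ip\xi{\eta-\xi}$ are quadratic forms in $(\xi,\eta)$. The second takes a positive value, and we proved that the first is non-negative wherever the second is. The S-lemma \cite{polik} states that then $\Delta\geq c\ip\xi{\eta-\xi}$ everywhere, for some $c\geq0$. (It extends from finite dimension, since the sets of suitable $c$ for finite dimensional subspaces are eventually compact and have the finite intersection property.) If $c=0$, then $\Delta\geq0$ for all $\xi$, which forces $A=A^{\rm d}$. In that case $\Delta\geq\|\eta\|^2$, and $c=1$ works as well.

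(b) For $Q=\prod_iQ_i$ with $Q_i\in\mathcal B(Y_i)$, let $y(Q)$ be the unique solution of the variational inequality for $\Phi$ on $Q$. Suppose $Q$ and $Q'$ are at Hausdorff distance $\delta$, and put $y=y(Q)$, $y'=y(Q')$. Test the inequality for $y$ with the point of $Q$ nearest to $y'$, and conversely. This gives
$$\mu\gamma\|y-y'\|^2\leq\ip{\Phi(y)}{y-y'}+\ip{\Phi(y')}{y'-y}\leq\delta\big(\|\Phi(y)\|+\|\Phi(y')\|\big).$$
As $\Phi$ is bounded on bounded sets, $y(Q)$ depends continuously on $Q$. Hence
$$x\longmapsto Pr\Big(y\Big(\prod_iF_i(x_{-i})\Big)\Big)$$
is a continuous self-map of $X$ with relatively compact range. By Schauder's theorem it has a fixed point, which is a best approximate solution.
\end{proof}

\begin{remark}
For a continuous constraint map, condition (c) of Theorem \ref{tsv} implies the assumption on $F_i$ in Theorem \ref{exist}(b). The latter also admits the moving sets $F_i(x_{-i})=c_i(x_{-i})+Q_i$, where $c_i$ is continuous with relatively compact range and $Q_i\in\mathcal B(Y_i)$ is arbitrary.
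\end{remark}

\subsection{Non-existence of Best Approximate Solutions above the Thresholds}\label{s42}

Failure of monotonicity does not by itself rule out solutions. We now turn a failure in two dimensions into a game which reproduces a given Lipschitz map.

Call a pair $(D,B)$ of real $2\times2$ matrices \textit{expanding} if $D$ is symmetric and positive definite, $B$ is not a multiple of the identity, and there are non-zero $\xi,\eta\in\R^2$ with
\begin{equation}\label{exp}
\ip\xi{\eta-\xi}\geq0,\qquad\ip{D\eta+B\xi}\eta<0.
\end{equation}
Fix a Hilbert space $H\neq\{0\}$, and put $K=H\times H\times\R$ and $Z=K^2$. All players will have $Y_i=Z$.

In the next lemma the feasible sets are convex hulls of prescribed best responses. Building convex objects from prescribed first order data is a familiar idea; compare \cite{rock,taylor}.

\begin{lemma}\label{sim}
Let $(D,B)$ be expanding, and suppose $G_i(y)=Dy_i+B\bar y_{-i}$ for all $i$. Let $C\subseteq H$ be non-empty, bounded, closed and convex, and let $f:C\to C$ be Lipschitz. Then there are $\varepsilon\in(0,1)$, a positive multiple $\iota:H\to Z$ of a linear isometry, and sets $F_i\in\mathcal B(Z)$ disjoint from $X_i=\iota(C)$, such that for all $p\in C^N$,
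\begin{equation}\label{Gam}
\Gamma_i(\iota p_1,\dots,\iota p_N)=
\begin{cases}
\iota\big((1-\varepsilon)\bar p_{-1}+\varepsilon f(\bar p_{-1})\big),&i=1,\\
\iota(\bar p_{-i}),&i\neq1.
\end{cases}
\end{equation}
The sets $X_i$ and $F_i$ can be placed in any given ball about $0$. They are orthogonal to a non-zero vector $e\in Z$ which does not depend on $C$ or $f$.
\end{lemma}

\begin{proof}
Shrinking $\xi$ slightly makes both inequalities in (\ref{exp}) strict. The eigenvectors of $B$ lie on at most two lines. So after a further small perturbation, $\xi$ and $B\xi$ are linearly independent. Choose $\tau>0$ and $\zeta\in\R^2$ with
$$(1+\tau^2)|\xi|^2=\ip\xi\eta,\qquad\ip\xi\zeta=\ip\xi\eta,\qquad\ip{B\xi}\zeta=0.$$
Put $d=\ip{D\eta}\eta$ and $c=-\ip{B\xi}\eta$, so that $0<d<c$. Write $\|z\|_D^2=\ip{Dz}z$ for $z\in Z$. Let $f_1=f$, and let $f_i$ be the identity of $C$ for $i\neq1$. Define
$$\iota(h)=\xi\otimes(h,\tau h,0),\qquad\psi_i(h)=\eta\otimes(h,0,0)+\varepsilon\,\zeta\otimes(f_i(h)-h,0,0).$$
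Fix $\varepsilon\in(0,1)$ so small that each $\psi_i:C\to(Z,\|\cdot\|_D)$ has Lipschitz constant less than $\sqrt c$. This is possible because $d<c$. For large $T$ put
$$\beta_i(h)=\Big(\frac{T+c\|h\|^2-\|\psi_i(h)\|_D^2}d\Big)^{1/2},\qquad\phi_i(h)=\psi_i(h)+\eta\otimes(0,0,\beta_i(h)).$$
The function $c\|h\|^2-\|\psi_i(h)\|_D^2$ is bounded and Lipschitz on $C$. Hence, as $T\to\infty$, the infimum of $\beta_i$ tends to infinity and its Lipschitz constant tends to zero. The two summands of $\phi_i$ lie in $D$-orthogonal subspaces. We can therefore fix $T$ so that $\beta_i\geq1$ and, for all $h,h'\in C$,
\begin{equation}\label{phi}
\|\phi_i(h)\|_D^2=T+c\|h\|^2,\qquad\|\phi_i(h')-\phi_i(h)\|_D^2\leq c\|h'-h\|^2.
\end{equation}
Let $F_i$ be the closed convex hull of $\phi_i(C)$. It is bounded, and the functional $\ip{\cdot}{\eta\otimes(0,0,1)}$ separates it strictly from $X_i=\iota(C)$.

We first find the best responses. Let $x_j=\iota p_j$ and $h=\bar p_{-i}\in C$. The choice of $\zeta$ gives $\ip{B\iota(h)}{\phi_i(h')}=-c\ip h{h'}$ for $h'\in C$. Using the identity $2\ip a{a'-a}=\|a'\|^2-\|a\|^2-\|a'-a\|^2$ and then (\ref{phi}), we obtain
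\begin{align*}
&\ip{D\phi_i(h)+B\iota(h)}{\phi_i(h')-\phi_i(h)}\\
&\qquad=\ip{D\phi_i(h)}{\phi_i(h')-\phi_i(h)}-c\ip h{h'-h}\\
&\qquad=\tfrac12\big(c\|h'-h\|^2-\|\phi_i(h')-\phi_i(h)\|_D^2\big)\geq0.
\end{align*}
The inequality persists when $\phi_i(h')$ in its first line is replaced by any point of $F_i$. By (\ref{foc}), $M_i(x_{-i})=\phi_i(h)$.

Next we project. The point $h_i=(1-\varepsilon)h+\varepsilon f_i(h)$ lies in $C$. For every $k\in H$, the choice of $\tau$ and $\zeta$ gives
$$\ip{\phi_i(h)}{\iota(k)}=\ip\xi\eta\ip{h_i}k=\ip{\iota(h_i)}{\iota(k)}.$$
So $\iota(h_i)$ is the orthogonal projection of $\phi_i(h)$ onto $\iota(H)$. Since it lies in $X_i$, it equals $Pr_i(\phi_i(h))$. This proves (\ref{Gam}).

Finally, $G$ is linear, so (\ref{Gam}) is preserved when $\iota$ and all the sets are multiplied by one positive number. We may take $e=J\xi\otimes(0,h_0,0)$ with any $h_0\neq0$.
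\end{proof}

\begin{theorem}\label{univ}
Fix $N\geq2$, one of the four classes, and $\kappa>\kappa^*$. There are $\kappa$-conditioned $C^\infty$ payoffs of this class on $Z^N$, zero-sum in the classes {\rm(G)} and {\rm(Q)}, with the following property. For every non-empty bounded closed convex $C\subseteq H$ and every Lipschitz $f:C\to C$, there are a positive multiple $\iota:H\to Z$ of a linear isometry and fixed feasible sets $F_i\in\mathcal B(Z)$, disjoint from $X_i=\iota(C)$, such that
\begin{itemize}
\item[(a)] the best approximate solutions are exactly the points $(\iota h,\dots,\iota h)$ with $f(h)=h$;
\item[(b)] if $\inf_{h\in C}\|f(h)-h\|>0$, then $\inf_{x\in X}\|\Gamma(x)-x\|>0$.
\end{itemize}
\end{theorem}

\begin{proof}
It is enough to obtain (\ref{Gam}). Indeed, $p_i=\bar p_{-i}$ is equivalent to $p_i=\bar p$. If this holds for all $i\neq1$, it holds for $i=1$ too, and (a) follows. Also $\sum_i\bar p_{-i}=\sum_ip_i$. So for $x=(\iota p_1,\dots,\iota p_N)$,
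$$\sqrt N\,\|\Gamma(x)-x\|\geq\Big\|\sum_i\big(\Gamma_i(x)-x_i\big)\Big\|=\varepsilon\big\|\iota\big(f(\bar p_{-1})-\bar p_{-1}\big)\big\|,$$
which gives (b).

\medskip\noindent\textit{Classes} (Q) \textit{and} (CQ).
In class (Q), let $b\in(0,1)$ attain the maximum in (\ref{Lam}). In class (CQ), let $b=\sqrt{N/(2N+2)}$. Choose $\eta,\nu\in\R^2$ with
$$|\eta|=1,\qquad\ip\nu\eta=b^2,\qquad\ip{J\nu}\eta=b\sqrt{1-b^2}.$$
Then $|\nu|=b$, and $\xi=\eta-\nu$ is non-zero and orthogonal to $\nu$. Put $w=\eta-\theta\nu$. Let $R$ and $R'$ be the reflections with $Rw=-|w|\eta$ and $R'\nu=-b\eta$. With $\rho'=\rho_\kappa\big(s/(N-1)\big)$, define
\begin{align*}
S&=\Id+sJ,&S'&=(1+\rho')\Id+\rho'R'-\frac s{N-1}J&&\text{in class (Q)},\\
S&=m\Id+rR,&S'&=m\Id+rR'&&\text{in class (CQ)}.
\end{align*}
These matrices are admissible by Lemma \ref{plane}. They give equality at every step leading to (\ref{Es}) and (\ref{cs}) respectively. Thus, with $\gamma$ as in Lemma \ref{key},
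$$\ip{Sw}\eta+\theta\ip{S'\nu}\eta=\gamma<0.$$

Put $D=\frac1NS+\theta S'$ and $B=\theta(S-S')$. Then $D$ is symmetric and positive definite, $D+B=S$, and $\ip{D\eta+B\xi}\eta=\gamma<0$. Since $\ip\xi\eta=1-b^2$, a scalar $B$ would make this number a convex combination of the positive numbers $\ip{D\eta}\eta$ and $\ip{S\eta}\eta$. Hence $(D,B)$ is expanding.

Define $A$ on $Z^N$ by
$$(Ay)_i=Dy_i+B\bar y_{-i}=S\bar y+S'(y_i-\bar y).$$
It acts as $S$ on the vectors with equal coordinates and as $S'$ on their orthogonal complement. So $A$ is admissible. In class (CQ) it is self-adjoint, and we take the common payoff $-\frac12\ip{Ay}y$. In class (Q) we take
$$u_i(y)=-\tfrac12\ip{Dy_i}{y_i}-\ip{B\bar y_{-i}}{y_i}.$$
In both cases $G=A$, and Lemma \ref{sim} gives (\ref{Gam}).

\medskip\noindent\textit{Classes} (G) \textit{and} (C).
The best response of player $k$ depends only on the payoff on $X_{-k}\times F_k$. We shall place these $N$ regions far apart and use a different quadratic game on each. Since $\kappa>\kappa^*$, we can choose $\sigma$ and $\Omega$ as follows:
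\begin{align*}
\text{(G):}\quad&\frac1{\sqrt{N-1}}<\sigma<s,&\Omega&=\sigma\begin{pmatrix}0&-1\\1&0\end{pmatrix};\\
\text{(C):}\quad&\frac1{\sqrt N}<\sigma<\frac{\kappa-1}{\kappa+1},&\Omega&=-\frac\sigma{\sqrt N}\begin{pmatrix}1&\sqrt{N-1}\\\sqrt{N-1}&-1\end{pmatrix}.
\end{align*}
In both cases $\|\Omega\|=\sigma$, $1+\Omega_{11}>0$ and $1+\Omega_{11}+\sqrt{N-1}\,\Omega_{12}<0$. Let $U$ be a rotation of $\R^2$ by a sufficiently small non-zero angle. Then
$$D=(1+\Omega_{11})\Id,\qquad B=\sqrt{N-1}\,\Omega_{12}\,U$$
form an expanding pair, as we see by taking $\xi=\eta$ in (\ref{exp}).

For $k\in I$ define $L_k:Z^N\to Z^2$ by $L_ky=(y_k,\sqrt{N-1}\,U\bar y_{-k})$, and put $W_k=L_k^*\Omega L_k$. Then $\|L_k\|=1$, $\|W_k\|\leq\sigma$, and
\begin{equation}\label{Wk}
y_k+(W_ky)_k=Dy_k+B\bar y_{-k}.
\end{equation}
In class (G), $W_k$ is skew-adjoint with zero diagonal blocks, and we put $q_{k,i}(y)=\ip{(W_ky)_i}{y_i}$. In class (C), $W_k$ is self-adjoint, and we put $q_{k,i}(y)=\frac12\ip{W_ky}y$. In either case $\nabla_{y_i}q_{k,i}(y)=(W_ky)_i$. For $0\leq t\leq1$ and $v\in Z^N$,
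\begin{equation}\label{bounds}
\ip{v+tW_kv}v\geq\mu_0\|v\|^2,\qquad\|\Id+tW_k\|\leq\mu_1,
\end{equation}
where $(\mu_0,\mu_1)$ is $(1,\sqrt{1+\sigma^2})$ in class (G) and $(1-\sigma,1+\sigma)$ in class (C). Note that $\mu_1<\kappa\mu_0$.

We join these games by a logarithmic cut-off. Given $\delta>0$, there is a $C^\infty$ function $\chi:Z^N\to[0,1]$ with bounded support, equal to $1$ on the unit ball, such that
$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\,\|\nabla^2\chi(y)\|\leq\delta.$$
One may take $\chi(y)=\chi_0(\delta'\log\|y\|)$ with $\delta'>0$ small, where $\chi_0:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. For any continuous quadratic form $q$, the product rule gives
\begin{equation}\label{hess}
\|\nabla^2(\chi q)(y)-\chi(y)\nabla^2q\|\leq2\delta\|\nabla^2q\|.
\end{equation}
Let $e$ be the vector of Lemma \ref{sim}, and let $a^k\in Z^N$ have $e$ in place $k$ and zeros elsewhere. Rescale $e$ so that the functions $\chi(\cdot-a^k)$ have disjoint supports. Define
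$$u_i(y)=-\tfrac12\|y\|^2-\sum_{k=1}^N(\chi q_{k,i})(y-a^k).$$
These payoffs are $C^\infty$, and in class (C) they coincide. By (\ref{hess}), at every point the derivative of $G$ is within $c_0\delta$ of an operator $\Id+tW_k$ with $0\leq t\leq1$, where $c_0$ does not depend on $\delta$. Fix $\delta$ so that $\mu_1+c_0\delta\leq\kappa(\mu_0-c_0\delta)$. Integration along segments and (\ref{bounds}) then give (\ref{cond}) with $\mu=\mu_0-c_0\delta$.

Now take the sets $X_k$ and $F_k^0$ which Lemma \ref{sim} provides for $(D,B)$, inside the ball of radius $1/(2\sqrt N)$. Put $F_k=e+F_k^0$; this set is disjoint from $X_k$. For $x_{-k}\in X_{-k}$ and $z\in F_k^0$, the point $(x_{-k},e+z)$ is within $1/2$ of $a^k$. By (\ref{Wk}),
$$G_k(x_{-k},e+z)=e+Dz+B\bar x_{-k}.$$
As $e\perp F_k^0$, condition (\ref{foc}) shows that the best response is that of Lemma \ref{sim} translated by $e$. As $e\perp X_k$, the translation does not change its projection. Hence (\ref{Gam}) holds.

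\medskip\noindent\textit{The zero-sum property.}
In class (G), $\sum_iq_{k,i}(y)=\ip{W_ky}y=0$, so $\sum_iu_i=-\frac N2\sum_j\|y_j\|^2$. In class (Q), $\sum_iu_i$ is a sum of terms involving at most two players each. If $N=2$, then $B=sJ$ and the mixed terms cancel. So in every case each term of $\sum_iu_i$ is independent of the variable of some player. Subtracting it from the payoff of that player makes the game zero-sum and leaves $G$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{exist}(a) shows that (ii) implies (i). If $\kappa>\kappa^*$, apply Theorem \ref{univ} with $H=\ell_2$ and the map $f$ of Theorem \ref{tbs}. The space $Z$ is then isometric to $\ell_2$.
\end{proof}

\begin{remark}\label{rlast}\leavevmode
\begin{itemize}
\item[(i)] These counterexamples satisfy every assumption of Theorem \ref{tsv} except (c), and their feasible sets are weakly compact.
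\item[(ii)] Allowing a small loss of payoff does not help. Suppose $y\in F$, $x=Pr(y)$, and each $y_i$ is optimal against $x_{-i}$ up to $\delta$. Strong concavity gives $\|y_i-M_i(x_{-i})\|^2\leq2\delta/\mu$. Thus $\|\Gamma(x)-x\|^2\leq2N\delta/\mu$, and $\delta$ is bounded away from zero.
\item[(iii)] For $N=2$ in class (Q), the construction gives $D=\Id$ and $B=sJ$. The isometric change of variable $y_2\mapsto-Jy_2$ turns its operator $G$ into that of Example \ref{ex}. As $\lambda_2=\sqrt5$, the threshold there is $s=2$. This value agrees with the cardioid describing compositions of two firmly nonexpansive maps \cite{ryu,huang}, which meets the imaginary axis at height $1/2$.
\end{itemize}
\end{remark}

In finite dimension Theorem \ref{tsv} always supplies a solution for fixed bounded feasible sets. The same thresholds then govern the shape of the solution set, which is convex for $\kappa\leq\kappa^*$ by Theorem \ref{exist}.

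\begin{corollary}
Fix $N\geq2$, a class, and $\kappa>\kappa^*$. For every non-empty compact $E\subseteq\R^n$, there is a game with $Y_i=\R^{4n+2}$, $\kappa$-conditioned payoffs of this class, and fixed compact convex sets $X_i,F_i$, whose set of best approximate solutions is a scaled isometric copy of $E$.
\end{corollary}

\begin{proof}
Take a closed ball $C\supseteq E$ of positive radius and a point $a\in E$. The Lipschitz self-map
$$f(h)=h+\frac{\operatorname{dist}(h,E)}{\operatorname{diam}C}\,(a-h)$$
of $C$ has fixed point set $E$. Apply Theorem \ref{univ}(a) with $H=\R^n$.
\end{proof}

Finally, let $I$ be infinite, as is allowed in \cite{sv}. To give (\ref{cond}) a meaning, we take $Y$ to be the Hilbert sum of the $Y_i$ and require $G$ to map $Y$ into $Y$. We consider fixed feasible sets, assuming that $X=Y\cap\prod_iX_i$ and $F=Y\cap\prod_iF_i$ are non-empty and that $F$ is bounded.

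\begin{corollary}
In this setting, all games with $\kappa$-conditioned payoffs of class {\rm(G), (C), (Q)} or {\rm(CQ)} have a best approximate solution if and only if $\kappa$ is at most
$$1,\qquad1,\qquad\lim_{N\to\infty}\lambda_N=2.040\ldots,\qquad3+2\sqrt2,$$
respectively.
\end{corollary}

\begin{proof}
In each class the thresholds decrease with $N$ to the stated number. If $\kappa$ is larger, take a counterexample with finitely many players. Give each remaining player $Y_j=\R$, $X_j=F_j=\{0\}$ and the payoff of player $1$. Then subtract $\frac\mu2\sum_jy_j^2$, summed over the new players, from every payoff. This preserves the class, the bounds (\ref{cond}) and the absence of solutions.

Conversely, if $\kappa=1$, then $G-\mu\Id$ is constant and $\Phi=G$. In the quadratic classes $\Phi(y)=G(Pr(y))+A^{\rm d}(y-Pr(y))$ is a Lipschitz self-map of $Y$. Since (\ref{firm}) holds for each player, the estimate of (\ref{Delta}) applies to every truncation of $\xi$ and $\eta$ to finitely many players. Passing to the limit shows that $\Phi$ is monotone, and Theorem \ref{tvi} gives a solution.
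\end{proof}

\end{document}
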